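# On the Equivalence Between Precision-Recall Curves and Divergence Frontiers of Finite Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The precision-recall (PR), Lorenz and ROC curves of two distributions are known to be equivalent to their Rényi divergence frontier of infinite order, and to determine the frontiers of finite order. We settle the converse for every finite positive order. The exclusive frontier of order $a$ determines the PR curve if and only if $a\notin\{\frac12,\frac23,\frac34,\dots\}$. The inclusive frontier does so if and only if $a\notin\{\frac12,\frac13,\frac14,\dots\}$. Outside these exceptions, any arc of the frontier suffices. We then find the exact asymptotic stability of the equivalence. An error $\varepsilon$ on the frontier allows an error of order $1/\log(1/\varepsilon)$ on the PR curve, except for the exclusive Kullback–Leibler frontier, where the order is $1/\log\log(1/\varepsilon)$. At the $n$-th exceptional order, the information lost is of order $1/\log n$. All three leading constants are explicit multiples of Bernstein's constant.

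**Keywords:** trade-off curve, divergence frontier, generative modeling, deconvolution, Bernstein's constant

## 1 Introduction

A generative model can fail by producing unrealistic samples or by missing part of the data. Trade-off curves keep these two failures apart. Examples are the PR curve (Sajjadi et al., 2018; Simon et al., 2019), the ROC curve (Lin et al., 2018) and the Lorenz curve (van Erven and Harremoës, 2010). Djolonga et al. (2020) added two families indexed by a Rényi order $a$, the exclusive and inclusive divergence frontiers. The inclusive frontier of order one underlies the MAUVE score (Pillutla et al., 2023).

Siry et al. (2023) proved that the PR curve, the Lorenz curve, the ROC curve and the exclusive frontier of order $\infty$ are equivalent. For finite orders they obtained one implication: the PR curve determines the frontier. Subsequent work has studied how to optimize these curves (Verine et al., 2023) and how to estimate them (Pillutla et al., 2023; Sykes et al., 2025). To our knowledge, it has not established which frontiers of finite order determine the PR curve, or how accurately.

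In this work we answer both questions. Table 1 gives an overview, in which $\mathfrak b=0.28016\ldots$ is Bernstein's constant.

| Frontier | Equivalent to the PR curve? | Largest PR error for a frontier error $\varepsilon\to0$ |
|---|---|---|
| exclusive, $a=\infty$ | yes (previously known) | at most $\varepsilon$ |
| exclusive, $a<\infty$, $a\ne1$, $a\neq1-\frac1n$ | yes | $\sim\dfrac{\pi\mathfrak b}{\lvert1-a\rvert\log(1/\varepsilon)}$ |
| inclusive, $a<\infty$, $a\ne\frac1n$ | yes | $\sim\dfrac{\pi\mathfrak b}{a\log(1/\varepsilon)}$ |
| exclusive, $a=1$ | yes | $\sim\dfrac{\pi\mathfrak b}{\log\log(1/\varepsilon)}$ |
| exclusive, $a=1-\frac1n$; inclusive, $a=\frac1n$ | no | $\sim\dfrac{\pi\mathfrak b}{\log n}$ at $\varepsilon=0$, as $n\to\infty$ |

*Table 1: Summary of Theorems 6 and 10. Here $n\ge2$ ranges over the integers.*

Several ingredients are classical. We reduce each frontier to an integral transform, whose injectivity is akin to Rudin's (1976) equimeasurability theorem and to the determination of a law by its translated fractional moments (Hall, 1983; Lin and Hu, 2018). For the exclusive frontier of order one, it is the uniqueness theorem for the Hellinger transform (Torgersen, 1991). Our lower bounds use the duality between best approximation and moment matching, as in Lepski et al. (1999) and Cai and Low (2011). Bernstein's constant also appears in the latter work. Complex analysis is used to bound related moduli of continuity by Polyanskiy et al. (2017). Our contributions are the classification of the frontiers and the sharp moduli.

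Section 2 recalls the curves. Section 3 proves the classification and Section 4 its quantitative form. Four technical lemmas are proved in the appendices.

## 2 Background on the curves under comparison

Let $P,Q$ be distributions on a measurable space, with densities $p,q$ with respect to $P+Q$, and let $S=\{pq>0\}$. Primes refer to a second pair $(P',Q')$, possibly on another space. The Fourier transform of a measure on $\mathbb R$ is $\hat\tau(\zeta)=\int e^{-i\zeta x}d\tau(x)$. The positive constants $c,C$ may change from line to line and depend only on parameters that have been fixed.

### 2.1 Precision-recall and Lorenz curves

The PR curve consists of the points
$$\alpha_\lambda=\int\min(\lambda p,q),\qquad \beta_\lambda=\alpha_\lambda/\lambda,\qquad 0<\lambda<\infty,$$
and their limits at $0$ and $\infty$. The Lorenz curve is $F(t)=\inf\{\int f\,dQ: 0\le f\le1,\ \int f\,dP\ge t\}$, and the ROC curve is a reflection of it. Siry et al. (2023) showed that the Legendre transform of $F$ is $\lambda-\alpha_\lambda$. These three curves therefore determine one another, and we work with the first.

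### 2.2 Divergence frontiers

For $a\in(0,\infty)\setminus\{1\}$, the Rényi divergence is $D_a(P\|Q)=\frac1{a-1}\log\int p^aq^{1-a}$, and $D_1$ is the Kullback–Leibler (KL) divergence. If $a\ge1$ and $P\not\ll Q$, the value is $+\infty$. The divergence is nonnegative, vanishes only when $P=Q$, and is jointly lower semicontinuous under setwise convergence (van Erven and Harremoës, 2014).

**Definition 1.** The *exclusive* region of order $a$ is the set of points
$$z(\mu)=(D_a(\mu\|Q),D_a(\mu\|P))\in[0,\infty]^2,$$
where $\mu$ ranges over the distributions with $\mu\ll P$ and $\mu\ll Q$. The *inclusive* region is the set of points $z(\mu)=(D_a(Q\|\mu),D_a(P\|\mu))$, where $\mu$ is any distribution. In both cases the *frontier* $\mathcal F$ consists of the points of the region that no other point improves strictly in both coordinates. Its *exponent* is
$$s=1-a\ \text{ (exclusive)},\qquad s=a\ \text{ (inclusive)}.$$
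The frontier is *exceptional* if $s=1/n$ for an integer $n\ge2$.

The exclusive definition follows Siry et al. (2023), and the inclusive one follows Djolonga et al. (2020). The values $s=0$ and $s=1$ correspond to the exclusive and inclusive KL frontiers.

### 2.3 Distances between curves

We compare PR curves through their $F^1$ scores, and frontiers in the coordinates in which they are drawn.

**Definition 2.** With $F^1_\lambda=2\alpha_\lambda/(1+\lambda)$, the harmonic mean of precision and recall, set
$$\Delta=\sup_{\lambda>0}\big|F^1_\lambda(P,Q)-F^1_\lambda(P',Q')\big|.$$
Let $d$ be the infimum of the $\varepsilon\ge0$ such that, for each point $z$ of either frontier, the other frontier has a point that is coordinatewise at most $z+(\varepsilon,\varepsilon)$.

Thus $d$ is the symmetrized additive $\varepsilon$-indicator used to compare Pareto fronts (Zitzler et al., 2003).

If $P\perp Q$, the exclusive frontier is $\{(\infty,\infty)\}$ by convention. All such pairs have the same PR curve, and their exclusive frontier is at infinite distance from that of any other pair. We therefore leave them out when discussing exclusive frontiers.

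## 3 Relationships between PR curves and frontiers of finite order

### 3.1 A first example

Consider the two pairs
$$P=\tfrac15(4,1),\quad Q=\tfrac15(1,4),\qquad P'=\tfrac1{20}(9,10,1),\quad Q'=\tfrac1{20}(1,10,9).$$
Their PR curves differ, since $\alpha_1=2/5$ and $\alpha_1'=3/5$. We will see that a frontier records exactly the integrals of the power means $((1-\theta)q^s+\theta p^s)^{1/s}$. For $s=1/2$, expanding the square leaves only $\int\sqrt{pq}$, which equals $4/5$ for both pairs. Their frontiers of order $1/2$ thus coincide.

A similar collapse occurs at every exceptional order. The rest of this section shows that there is no other obstruction.

### 3.2 Frontiers as convolutions

For $\theta\in[0,1]$, let $M_\theta=((1-\theta)q^s+\theta p^s)^{1/s}$, or $M_\theta=q^{1-\theta}p^\theta$ if $s=0$. In the exclusive case, set $M_\theta=0$ outside $S$. Let $A(\theta)=\int M_\theta$, let $\mu_\theta$ have density $M_\theta/A(\theta)$, and put $z_\theta=z(\mu_\theta)$. Define
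$$V(\theta)=\begin{cases}-\log A(\theta)&\text{(exclusive)},\\ \frac a{a-1}\log A(\theta)&\text{(inclusive, }a\neq1),\\ (1-\theta)D_1(Q\|\mu_\theta)+\theta D_1(P\|\mu_\theta)&\text{(inclusive, }a=1).\end{cases}$$
Finally, let
$$\Psi_\theta(z)=\frac1{a-1}\log\big((1-\theta)e^{(a-1)z_1}+\theta e^{(a-1)z_2}\big),$$
with $\Psi_\theta(z)=(1-\theta)z_1+\theta z_2$ if $a=1$. Terms of weight zero are dropped.

The first assertion of the next lemma is due to Djolonga et al. (2020). The second lets us pass from an unparameterized frontier to the function $V$ without losing accuracy.

**Lemma 3.**

1. We have $\mathcal F=\{z_\theta:\theta\in[0,1]\}$ and $V(\theta)=\Psi_\theta(z_\theta)=\min_\mu\Psi_\theta(z(\mu))$.
2. We have $d=\sup_\theta|V(\theta)-V'(\theta)|$. Moreover, $\mathcal F=\mathcal F'$ if and only if $V=V'$.

**Proof.** See Appendix A. ∎

Let $\nu$ be the image of the measure $\sqrt{pq}\,d(P+Q)$ on $S$ under $x=\log(q/p)$. Since $\int e^{x/2}d\nu=Q(S)$ and $\int e^{-x/2}d\nu=P(S)$, we have
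$$\int e^{x/2}d\nu\le1,\qquad\int e^{-x/2}d\nu\le1.\tag{1}$$
Conversely, every positive measure satisfying (1) comes from a pair. Take $e^{-x/2}\nu$ and $e^{x/2}\nu$, and put their missing masses at two distinct extra points.

We always write $\tau=\nu-\nu'$. By (1) and Hölder's inequality,
$$|\tau|(\mathbb R)\le2,\qquad\int e^{|x|/2}d|\tau|\le4,\qquad|\hat\tau(\zeta)|\le2\ \text{ for }|\operatorname{Im}\zeta|\le\tfrac12.\tag{2}$$

Set $g(x)=e^{-|x|/2}$. On $S$ we have $\min(e^tp,q)=e^{t/2}\sqrt{pq}\,g(t-x)$, so
$$F^1_{e^t}=\frac{g*\nu(t)}{\cosh(t/2)}.\tag{3}$$
Since $(\frac14-\partial^2)g$ is the Dirac mass at $0$, the PR curve and $\nu$ determine one another.

To describe the frontiers in the same way, let $k_s(x)=(2\cosh(sx/2))^{1/s}$ for $s\ne0$, and define the even kernel
$$k(x)=\begin{cases}k_s(x)&\text{(exclusive)},\\ k_s(x)-k_1(x)&\text{(inclusive, }s\ne1),\\ e^{x/2}\log(1+e^{-x})+e^{-x/2}\log(1+e^x)&\text{(inclusive, }s=1).\end{cases}$$

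**Lemma 4.** The function $V$ depends only on $\nu$, and

- for an exclusive frontier with $s=0$, $\ d=\sup_{|y|\le1/2}\left|\log\frac{\hat\nu(iy)}{\hat\nu'(iy)}\right|$;
- for an exclusive frontier with $s\ne0$, $\ d=\sup_t\left|\log\frac{k*\nu(t)}{k*\nu'(t)}\right|$;
- for an inclusive frontier, $\ c\,d\le\sup_t\frac{|k*\tau(t)|}{k_1(t)}\le C\,d$.

In particular, $|k*\tau(t)|\le C\,d\,e^{|t|/2}$ whenever $s\neq0$.

**Proof.** We compute $V$ and apply Lemma 3. If $s=0$, then $A(\theta)=\hat\nu(i(\frac12-\theta))$.

Otherwise write $\theta/(1-\theta)=e^{st}$. On $S$ we have $k_s(t)M_\theta=\sqrt{pq}\,k_s(t-x)$. In the exclusive case this gives $k_s(t)A(\theta)=k*\nu(t)$.

In the inclusive case, $k_s(t)M_\theta$ equals $e^{t/2}p+e^{-t/2}q$ outside $S$, and is within constant factors of that function everywhere. Hence
$$k_s(t)A(\theta)=k_1(t)+k*\nu(t)\in[c\,k_1(t),C\,k_1(t)]\qquad(s\neq1).$$
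For $s=1$, expanding the two KL divergences gives
$$V(\theta)=-\theta\log\theta-(1-\theta)\log(1-\theta)-\frac{k*\nu(t)}{k_1(t)}.$$
The three formulas follow. For the last assertion in the exclusive case, use $k*\nu(t)\le Ce^{|t|/2}$ and $|u-v|\le\max(u,v)\,|\log(u/v)|$. ∎

We also record the regularity of $k$. Put $\bar k=k_s$ in the exclusive case and $\bar k=k_1$ in the inclusive case. The kernel $k$ is holomorphic on $|\operatorname{Im}z|<\pi/|s|$, and for each $Y<\pi/|s|$,
$$|k(x+iy)|\le C\bar k(x)\quad(|y|\le Y),\qquad e^{-|x|/2}\le\frac{\bar k(t-x)}{\bar k(t)}\le e^{|x|/2}.\tag{4}$$
Indeed, $\cosh(s(x+iy)/2)$ has real part $\cosh(sx/2)\cos(sy/2)$ and modulus at most $\cosh(sx/2)$, and $k_s\le Ck_1$. The logarithmic kernel is holomorphic and bounded on each strip $|y|\le Y<\pi$. The second estimate follows from $|\partial\log k_s|\le\frac12$.

### 3.3 Precision-recall vs frontiers of finite order

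The following estimate inverts the convolution. It applies even when $k$ grows exponentially.

**Lemma 5.** Suppose that the frontier is not exceptional and that $s\ne0$. For all $T>0$ and $\xi\in\mathbb R$,
$$|\hat\tau(\xi)|\le C\,d\,e^T(1+|\xi|)^Ce^{\pi|\xi|/|s|}+Ce^{-T/2}.$$

**Proof.** See Appendix B. ∎

**Theorem 6.** Fix $a\in(0,\infty)$ and either type of frontier.

1. If the frontier is not exceptional, two pairs have the same frontier if and only if they have the same PR curve. It is enough that the two frontiers share an arc $\{z_\theta:\theta\in I\}$, where $I$ is an open interval on which $z_\theta$ is not constant.
2. If $s=1/n$ with $n\ge2$, two pairs have the same frontier if and only if the numbers
$$H_j=\int_Sp^{j/n}q^{1-j/n}$$
agree for $0\le j\le n$ (exclusive case) or for $1\le j\le n-1$ (inclusive case). Every pair of positive probability vectors on $n+2$ points with distinct likelihood ratios shares its frontier with a continuum of such pairs having distinct PR curves.

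**Proof.** (1) Equal PR curves give $\nu=\nu'$, hence equal frontiers by Lemmas 3 and 4. Conversely, suppose $d=0$. If $s\ne0$, letting $T\to\infty$ in Lemma 5 gives $\hat\tau=0$. If $s=0$, the holomorphic function $\hat\tau$ vanishes on a segment by Lemma 4, hence identically. In both cases $\nu=\nu'$.

Now suppose only that an arc is shared. By the formulas in the proof of Lemma 4, together with (1) and (4), both $V$ and $V'$ are real analytic on $(0,1)$. Put $U=e^{(a-1)V}$ and $Z_\theta=e^{(a-1)z_\theta}$, taken coordinatewise. If $a=1$, put $U=V$ and $Z_\theta=z_\theta$ instead.

By Lemma 3, the affine function $\vartheta\mapsto(1-\vartheta)Z_{\theta,1}+\vartheta Z_{\theta,2}$ is tangent to $U$ at $\theta$. With dots denoting derivatives, this gives
$$Z_\theta=\big(U-\theta\dot U,\ U+(1-\theta)\dot U\big),\qquad\dot Z_\theta=\ddot U(\theta)\,(-\theta,1-\theta).$$
Thus $\ddot U\ne0$ on some open interval $J\subset I$.

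Let $\theta\in J$ and choose $\vartheta$ with $z_\theta=z'_\vartheta$. The arc lies in $\mathcal F'$, on which $z'_\vartheta$ minimizes $\Psi_\vartheta$. So $u\mapsto(1-\vartheta)Z_{u,1}+\vartheta Z_{u,2}$ has a local extremum at $u=\theta$. Its derivative there is $\ddot U(\theta)(\vartheta-\theta)$, which forces $\vartheta=\theta$. Hence $V=V'$ on $J$, and then on $[0,1]$ by analyticity and continuity.

(2) The binomial formula gives
$$A(\theta)=\sum_{j=0}^n\binom nj\theta^j(1-\theta)^{n-j}H_j,$$
with $H_0$ and $H_n$ replaced by $1$ in the inclusive case. The polynomials in this sum are linearly independent, so Lemma 3 gives the first claim.

For the second claim, note that
$$H_j=\hat\nu(iy_j),\qquad y_j=\tfrac12-\tfrac jn.\tag{5}$$
If $\nu$ has $n+2$ atoms, some nonzero real measure $\sigma$ on these atoms annihilates the $n+1$ functions $e^{y_jx}$. For all small $\eta$, the measure $\nu+\eta\sigma$ has positive weights and the same $H_j$, including $H_0=H_n=1$. These measures define the required pairs. ∎

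**Remark 7.** Combined with the results of Siry et al. (2023), Theorem 6 makes the PR, Lorenz and ROC curves equivalent to every non-exceptional frontier. In particular, any arc of the inclusive KL frontier determines all of these curves.

## 4 Stability of the equivalence

Lemma 5 says that an approximate frontier controls the low frequencies of $\nu$. By (3), the remaining uncertainty depends on how well low frequencies can reproduce the corner of $g$.

### 4.1 Band-limited approximation

Let $E_N(f)$ be the infimum of $\sup_{\mathbb R}|f-h|$ over entire functions $h$ of exponential type at most $N$. *Bernstein's constant* is $\mathfrak b=E_1(|x|)$. It is finite and positive, and it is also the limit of $m$ times the error of best approximation of $|x|$ on $[-1,1]$ by polynomials of degree $m$ (Bernstein, 1914, 1938). Its value is $0.2801694990\ldots$ (Varga and Carpenter, 1987). By scaling, $E_N(|x|)=\mathfrak b/N$.

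**Lemma 8.**

1. If $w$ is smooth, $w(0)=1$, and $w$ and its first two derivatives are bounded, then $E_N(gw)=\frac{\mathfrak b}{2N}+O(N^{-2})$.
2. If $N\ge2$ and $|\hat\tau|\le N^{-3}$ on $[-N,N]$, then $\Delta\le\mathfrak b/N+C/N^2$, where $C$ is absolute.

**Proof.** See Appendix C. ∎

The next lemma supplies the measures that attain this bound asymptotically.

**Lemma 9.** Fix $\delta\in(0,1)$, $\gamma\in(0,\pi)$ and $y_*\in(\frac12,\frac\pi{2\gamma})$. There are real signed measures $\sigma_N$, $N\ge1$, independent of the frontier, with the following properties.

1. We have $\int e^{|x|/2}d|\sigma_N|\le1+\delta$, $\ \int e^{y_*|x|}d|\sigma_N|\le C$ and $\int g\,d\sigma_N\ge\frac{\mathfrak b}{2N}-\frac C{N^2}$.
2. For $\xi\in\mathbb R$ and $|y|\le y_*$, we have $|\hat\sigma_N(\xi+iy)|\le C\exp(-ce^{\gamma(N-|\xi|)})$.
3. For each frontier with $s\ne0$ and each $0<Y<\pi/|s|$, we have $|k*\sigma_N(t)|\le Ce^{-YN}\bar k(t)$ for all $t$.

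The constants in the first two items depend only on $\delta,\gamma,y_*$.

**Proof.** See Appendix D. ∎

### 4.2 The sharp modulus

For a given type and order of frontier, let $\omega(\varepsilon)$ be the supremum of $\Delta$ over all pairs $(P,Q)$ and $(P',Q')$ with $d\le\varepsilon$.

**Theorem 10.**

1. For every non-exceptional frontier with $s\ne0$,
$$\omega(\varepsilon)\sim\frac{\pi\mathfrak b}{|s|\log(1/\varepsilon)}\qquad(\varepsilon\to0).$$
2. For the exclusive KL frontier,
$$\omega(\varepsilon)\sim\frac{\pi\mathfrak b}{\log\log(1/\varepsilon)}\qquad(\varepsilon\to0).$$
3. For either frontier with $s=1/n$,
$$\omega(0)\sim\frac{\pi\mathfrak b}{\log n}\qquad(n\to\infty).$$

The same statements hold if $\Delta$ is replaced by $|\alpha_1-\alpha_1'|$.

Since $F^1_1=\alpha_1$, it suffices to prove upper bounds for $\Delta$ and lower bounds for $\alpha_1-\alpha_1'$.

**Proof of the upper bounds.** Fix $\delta\in(0,1)$.

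*Case 1.* Take $N=(1-\delta)\frac{|s|}\pi\log\frac1\varepsilon$ and $T=8\log N$. For $|\xi|\le N$ and small $\varepsilon$, Lemma 5 gives
$$|\hat\tau(\xi)|\le CN^C\varepsilon^\delta+CN^{-4}\le N^{-3}.$$
Apply Lemma 8, let $\varepsilon\to0$, and then let $\delta\to0$.

In the other two cases we show that
$$|\hat\tau(\xi)|\le2\exp\big(-Ke^{-\pi|\xi|}\big)\qquad(\xi\in\mathbb R),\tag{6}$$
with $K=\log(2/\varepsilon)$ in Case 2 and $K=n/4$ in Case 3. This is enough. For $N=(1-\delta)(\log K)/\pi$ and large $K$, the right side is at most $2\exp(-K^\delta)\le N^{-3}$ on $[-N,N]$, and Lemma 8 applies again.

*Case 2.* For $|y|\le\frac12$, both $\hat\nu(iy)$ and $\hat\nu'(iy)$ are at most $1$. Lemma 4 therefore gives $|\hat\tau(iy)|\le\varepsilon$. Consider $\hat\tau(\zeta)\exp(Ke^{-\pi\zeta})$ on the half-strip $\operatorname{Re}\zeta\ge0$, $|\operatorname{Im}\zeta|\le\frac12$. It is bounded, continuous, and holomorphic in the interior. On the vertical side its modulus is at most $\varepsilon e^K=2$. On the horizontal sides $e^{-\pi\zeta}$ is purely imaginary, so its modulus is at most $2$ by (2). The Phragmén–Lindelöf principle gives (6) for $\xi\ge0$, and conjugation gives it for $\xi\le0$.

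*Case 3.* By Theorem 6 and (5), $\hat\tau(iy_j)=0$ for $1\le j\le n-1$. The map $\zeta\mapsto\tanh(\pi\zeta/2)$ sends the strip $|\operatorname{Im}\zeta|<\frac12$ conformally onto the unit disc. Put $u=\tanh(\pi\xi/2)$ and $r_j=\tan(\pi y_j/2)$. Dividing by the Blaschke factors of these zeros and using (2), we obtain
$$|\hat\tau(\xi)|^2\le4\prod_{j=1}^{n-1}\frac{u^2+r_j^2}{1+u^2r_j^2}.$$
Moreover,
$$1-\frac{u^2+r_j^2}{1+u^2r_j^2}\ge(1-u^2)\frac{1-r_j^2}{1+r_j^2}\ge e^{-\pi|\xi|}\sin\frac{\pi j}n.$$
Since $\sum_{j=1}^{n-1}\sin(\pi j/n)=\cot\frac\pi{2n}\ge\frac n2$, inequality (6) follows. ∎

**Proof of the lower bounds.** Fix $\delta,\gamma,y_*$ as in Lemma 9. Suppose that a real measure $\sigma$, depending on $N\to\infty$, satisfies
$$\int e^{|x|/2}d|\sigma|\le1+2\delta,\qquad|\hat\sigma(\pm i/2)|\le\delta,\qquad\int g\,d\sigma\ge\frac{\mathfrak b-o(1)}{2N}.\tag{7}$$
Then the positive measures
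$$\nu=\frac{|\sigma|+\sigma}{1+3\delta},\qquad\nu'=\frac{|\sigma|-\sigma}{1+3\delta}$$
satisfy (1), so they come from two pairs of distributions. By (3),
$$\int g\,d\nu\ \ge\ \alpha_1-\alpha_1'\ \ge\ \frac{\mathfrak b-o(1)}{(1+3\delta)N}.\tag{8}$$
The measure $\sigma_N$ satisfies (7) for large $N$. We use it in the first two cases.

*Case 1.* Fix $0<Y<\pi/|s|$. In the inclusive case, Lemmas 4 and 9 give $d\le Ce^{-YN}$. In the exclusive case, (4) and (8) give
$$k*\nu(t)\ge\bar k(t)\int g\,d\nu\ge c\,\bar k(t)/N.$$
So $k*\nu'/k*\nu$ differs from $1$ by at most $CNe^{-YN}$, uniformly in $t$, and $d\le CNe^{-YN}$ for large $N$.

In either case, $N=(1+\delta)Y^{-1}\log(1/\varepsilon)$ ensures $d\le\varepsilon$ for small $\varepsilon$. Insert this value in (8), and then let $\delta\to0$ and $Y\to\pi/|s|$.

*Case 2.* For $|y|\le\frac12$, we have $\hat\nu(iy)\ge\int g\,d\nu\ge c/N$ and $|\hat\tau(iy)|\le C\exp(-ce^{\gamma N})$. Hence $d\le CN\exp(-ce^{\gamma N})$ for large $N$. The choice $N=(1+\delta)\gamma^{-1}\log\log(1/\varepsilon)$ ensures $d\le\varepsilon$ for small $\varepsilon$. Use (8), and then let $\delta\to0$ and $\gamma\to\pi$.

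*Case 3.* Here the frontiers must agree exactly, so we correct $\sigma_N$. No constant in this step depends on $n$. With $y_j$ as in (5), define
$$B(\zeta)=\prod_{j=0}^n\frac{\cosh\gamma\zeta-\cos\gamma y_j}{\cosh\gamma\zeta+\cos\gamma y_j}.$$
For $\zeta=\xi+iy$ with $|y|\le y_*$, we have $\operatorname{Re}\cosh\gamma\zeta\ge ce^{\gamma|\xi|}$. Also $0<\cos\gamma y_j\le1$. Each factor is therefore holomorphic on this strip, has modulus at most $1$, and differs from $1$ by at most $Ce^{-\gamma|\xi|}$. It follows that
$$B(iy_j)=0\quad(0\le j\le n),\qquad|B(\zeta)-1|\le Cne^{-\gamma|\xi|}.$$

Let $G=(B-1)\hat\sigma_N$. Lemma 9 and the substitution $v=e^{\gamma(N-|\xi|)}$ give, for $|y|\le y_*$,
$$\int|G(\xi+iy)|\,d\xi\le Cn\int e^{-\gamma|\xi|}\exp\big(-ce^{\gamma(N-|\xi|)}\big)d\xi\le Cne^{-\gamma N}.$$
Let $r$ be the inverse Fourier transform of $G$. It is real because $G(-\xi)=\overline{G(\xi)}$. Shifting the line of integration to $\operatorname{Im}\zeta=\pm y_*$ yields
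$$|r(x)|\le Cne^{-\gamma N}e^{-y_*|x|}.$$

Take $N=(1+\delta)\gamma^{-1}\log n$ and $\sigma=\sigma_N+r(x)\,dx$. Since $\int e^{|x|/2}|r|\,dx\le Cn^{-\delta}=o(1/N)$, the first and third conditions in (7) hold for large $n$. Furthermore, $\hat\sigma=B\hat\sigma_N$ on $|\operatorname{Im}\zeta|<y_*$. So $\hat\sigma$ vanishes at every $iy_j$, including $\pm i/2$, which gives the second condition.

By (5) and Theorem 6, the two resulting pairs have the same frontier. Use (8), and then let $\delta\to0$ and $\gamma\to\pi$. ∎

### 4.3 Discussion

**Remark 11.** The infinite order behaves differently from every finite order. For the exclusive frontier with $a=\infty$, the map $z\mapsto(e^{-z_1},e^{-z_2})$ sends the frontier to the PR curve (Siry et al., 2023). Then $d\le\varepsilon$ gives $e^{-\varepsilon}\le\alpha_\lambda/\alpha'_\lambda\le e^\varepsilon$, and hence $\Delta\le\varepsilon$.

By contrast, guaranteeing a PR accuracy $\eta$ from the inclusive KL frontier requires a frontier accuracy of $\exp(-(\pi\mathfrak b+o(1))/\eta)$. The same accuracy is needed to recover just the total variation distance $1-\alpha_1=\sup_E|P(E)-Q(E)|$.

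**Remark 12.** A family of frontiers jointly determines the PR curve if and only if it is infinite or has a non-exceptional member. Infinitely many exceptional frontiers suffice because $\omega(0)\to0$ in Theorem 10. Finitely many impose only finitely many linear conditions on $\nu$, so the perturbation argument of Theorem 6 applies.

**Remark 13.** For $a<1$, one may drop the absolute continuity constraint in the exclusive region. The identity $D_a(\mu\|P)=\frac a{1-a}D_{1-a}(P\|\mu)$ then makes the frontier a dilation of the inclusive frontier of order $1-a$. Its exceptional orders and its asymptotics in Theorem 10 are unchanged.

## 5 Conclusion

The equivalence between PR curves, Lorenz curves, ROC curves and divergence frontiers extends to all finite positive orders, apart from one explicit sequence for each type of frontier. The inverse map is only logarithmically stable, or doubly logarithmically stable for the exclusive KL frontier, and we have determined the leading constants. These results concern the worst case over all pairs and say nothing directly about sample complexity. It remains to determine how much the moduli improve when the law of the likelihood ratio is smooth.

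## Appendix A. Proof of Lemma 3

Substituting the definition of $M_\theta$ gives the barycenter identities
$$\Psi_\theta(z(\mu))=V(\theta)+\begin{cases}D_a(\mu\|\mu_\theta)&\text{(exclusive)},\\D_a(\mu_\theta\|\mu)&\text{(inclusive)},\end{cases}$$
which go back to Sibson (1969) and Amari (2007). To check them for $a\ne1$, let $m$ be the density of $\mu$ with respect to a common dominating measure. The argument of the logarithm in $\Psi_\theta$ is then $\int m^aM_\theta^{1-a}$ in the exclusive case and $\int M_\theta^am^{1-a}$ in the inclusive case. For $a=1$, expand the logarithms.

Thus $\mu_\theta$ is the unique minimizer of $\Psi_\theta(z(\mu))$, and the minimum $V(\theta)$ is finite. In particular,
$$z(\mu)\le z_\theta\quad\Longrightarrow\quad\mu=\mu_\theta.\tag{9}$$
So $z_\theta\in\mathcal F$.

*Continuity of $z_\theta$.* By dominated convergence, $V$ is continuous and $\mu_\theta$ is continuous in total variation. Suppose that $\theta_j\to\theta$ and $z_{\theta_j}\to z^*$ in the compact space $[0,\infty]^2$. Lower semicontinuity of $D_a$ gives $z^*\ge z_\theta$. Joint lower semicontinuity of $\Psi$ gives $\Psi_\theta(z^*)\le V(\theta)$. Hence $z^*$ and $z_\theta$ agree in each coordinate of positive weight.

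If $\theta=0$, the second coordinate remains. The point $z_0$ minimizes the first coordinate, so (9) forces $z_{\theta_j,2}\le z_{0,2}$. Thus $z^*=z_0$. The case $\theta=1$ is symmetric.

*Description of the frontier.* Suppose that $\mu$ differs from every $\mu_\theta$. The two sets $\{\theta:z_{\theta,i}<z_i(\mu)\}$, $i=1,2$, are open, and they cover $[0,1]$ by (9). The first contains $0$ and the second contains $1$. By connectedness they intersect, so $z(\mu)\notin\mathcal F$. This proves the first assertion.

*The distance.* The function $\Psi_\theta$ is monotone and satisfies $\Psi_\theta(z+(\varepsilon,\varepsilon))=\Psi_\theta(z)+\varepsilon$. This gives $\sup|V-V'|\le d$.

Conversely, suppose $V'\le V+\varepsilon$. Let $z\in\mathcal F$ and $v=z+(\varepsilon,\varepsilon)$. Then $\Psi_\theta(z'_\theta)\le\Psi_\theta(v)$ for every $\theta$. The open sets $W_i=\{\theta:z'_{\theta,i}>v_i\}$ are therefore disjoint, with $0\notin W_1$ and $1\notin W_2$. By connectedness they cannot cover $[0,1]$, so $z'_\theta\le v$ for some $\theta$. Exchanging the pairs gives $d\le\sup|V-V'|$.

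If $V=V'$, apply this argument twice with $\varepsilon=0$. For $z\in\mathcal F$, it yields $z'\in\mathcal F'$ and $\tilde z\in\mathcal F$ with $\tilde z\le z'\le z$. By (9), the three points coincide. Hence $\mathcal F\subset\mathcal F'$, and symmetry gives equality. ∎

## Appendix B. Proof of Lemma 5

*Reduction to an integrable kernel.* We first find a differential operator $\mathcal D$ with constant coefficients such that $\kappa=\mathcal Dk$ is integrable and $R=1/\hat\kappa$ extends to an entire function with
$$|R(\xi+iy)|\le C(1+|\xi|)^2e^{\pi|\xi|/|s|}\qquad(|y|\le1).\tag{10}$$

If $s=1$, take $\mathcal D$ to be the identity. The formula $\int_0^\infty u^{v-1}\log(1+u)\,du=\pi/(v\sin\pi v)$, valid for $-1<\operatorname{Re}v<0$, gives
$$\hat k(\xi)=\frac\pi{(\frac14+\xi^2)\cosh\pi\xi},$$
and (10) follows.

If $s\ne1$, put $\ell(x)=2\cosh(sx/2)$. We arrange that $\kappa=\ell^{-b}$ for some $b>0$. For $s<0$, the kernel $k$ already has this form. For $s>0$, use the identity
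$$(r^2-4s^{-2}\partial^2)\,\ell^{\,r}=4r(r-1)\,\ell^{\,r-2}$$
successively with $r=1/s,\ 1/s-2,\dots$, until the resulting exponent is negative. Since $1/s$ is not an integer, no factor $r(r-1)$ vanishes, and we may divide by these factors. The first operator is $s^{-2}(1-4\partial^2)$, which also annihilates the term $k_1$ in the inclusive kernel.

The substitution $u=e^{|s|x}$ in the Fourier integral gives a beta integral, so
$$\hat\kappa(\xi)=\frac{\Gamma(\frac b2+\frac{i\xi}{|s|})\,\Gamma(\frac b2-\frac{i\xi}{|s|})}{|s|\,\Gamma(b)}.$$
The function $1/\Gamma$ is entire, and Stirling's formula gives (10).

*Localization.* Fix $\xi_0\in\mathbb R$. Let $Z$ be a standard Gaussian variable, and set
$$\chi(x)=\Pr(|x+Z|\le T),\qquad\varphi(x)=e^{-i\xi_0x}\chi(x).$$
Markov's inequality gives $0\le1-\chi(x)\le Ce^{(|x|-T)/2}$. By (2),
$$\Big|\hat\tau(\xi_0)-\int\varphi\,d\tau\Big|\le Ce^{-T/2}.\tag{11}$$
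Since $\chi$ is the convolution of $\mathbf 1_{[-T,T]}$ with the Gaussian density,
$$|\hat\varphi(\xi+iy)|\le Ce^Te^{-(\xi+\xi_0)^2/2}\qquad(|y|\le1).$$

Define $h$ by $\hat h=R\hat\varphi$, and shift the inversion integral to $\operatorname{Im}\zeta=\pm1$. This shows that $h$ and each of its derivatives are $O(e^{-|t|})$, and that
$$|\mathcal Dh(t)|\le Ce^T(1+|\xi_0|)^Ce^{\pi|\xi_0|/|s|}e^{-|t|}.$$
The kernel $k$ and each of its derivatives are $O(e^{|x|/2})$. Integration by parts is therefore valid and gives $\varphi=\kappa*h=k*\mathcal Dh$. Since $k$ is even, Fubini's theorem and Lemma 4 yield
$$\Big|\int\varphi\,d\tau\Big|=\Big|\int\mathcal Dh(t)\,(k*\tau)(t)\,dt\Big|\le C\,d\,e^T(1+|\xi_0|)^Ce^{\pi|\xi_0|/|s|}.$$
Together with (11), this proves the lemma. ∎

## Appendix C. Proof of Lemma 8

Choose a real even Schwartz function $J$ with $\int J=1$ and $\hat J$ supported in $[-1,1]$. Put $J_N(x)=NJ(Nx)$. If $f$ has a Lipschitz derivative, then $J_N*f$ is entire of exponential type at most $N$, and Taylor's formula gives
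$$\|f-J_N*f\|_\infty\le C\operatorname{Lip}(\partial f)\,N^{-2}.\tag{12}$$

(1) Both $g+|x|/2$ and $g(w-1)$ have Lipschitz derivatives, the latter because $w(0)=1$. Applying (12) to their sum $gw+|x|/2$ gives
$$\big|E_N(gw)-E_N(|x|/2)\big|\le CN^{-2}.$$

(2) By the first part, there is an entire function $f_0$ of type at most $N-1$ with $\|g-f_0\|_\infty\le\frac{\mathfrak b}{2N}+CN^{-2}$. Let $\psi(x)=\sin x/x$ and
$$f=f_0\psi+J_N*\big(g(1-\psi)\big).$$
Then $f$ has type at most $N$ and $\|f\|_2\le C$. By (12) and $|\psi|\le1$, we also have $\|g-f\|_\infty\le\frac{\mathfrak b}{2N}+CN^{-2}$.

By the Paley–Wiener theorem, $\hat f$ is supported in $[-N,N]$, so $\|\hat f\|_1\le C\sqrt N$. The hypothesis on $\hat\tau$ then gives $\|f*\tau\|_\infty\le CN^{-5/2}$. Finally, by (2) and (3),
$$\Delta\le\|g*\tau\|_\infty\le2\|g-f\|_\infty+\|f*\tau\|_\infty\le\frac{\mathfrak b}N+\frac C{N^2}.\qquad∎$$

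## Appendix D. Proof of Lemma 9

*A window function.* Choose $\tilde y\in(y_*,\frac\pi{2\gamma})$. Let $w_0$ be the inverse Fourier transform of $\exp(-\cosh\gamma\xi)$, normalized so that $w_0(0)=1$. For $|y|\le\tilde y$,
$$|\hat w_0(\xi+iy)|=C\exp(-\cosh\gamma\xi\,\cos\gamma y)\le C\exp(-ce^{\gamma|\xi|}).$$
So $w_0$ is entire, and it is real on $\mathbb R$. Shifting its defining integral to $\operatorname{Im}\zeta=\pm\tilde y$ shows that it is $O(e^{-\tilde y|x|})$, uniformly on each horizontal strip.

Put $w(x)=w_0(x)\sin(Lx)/(Lx)$. The function $e^{|x|/2}|w_0(x)|$ is bounded, continuous and equal to $1$ at $0$. We can therefore fix $L$ so large that $e^{|x|/2}|w(x)|\le1+\delta$ on $\mathbb R$. Since $\hat w$ is an average of real translates of $\hat w_0$ by at most $L$, we have, for every fixed $Y>0$,
$$|\hat w(\xi+iy)|\le C\exp(-ce^{\gamma|\xi|})\quad(|y|\le y_*),\qquad|w(x+iy)|\le C_Ye^{-\tilde y|x|}\quad(|y|\le Y).\tag{13}$$

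*The measure.* Let $X_N$ be the space of real Schwartz functions whose Fourier transform has compact support in $(-N,N)$. Its elements have exponential type at most $N$, so the uniform distance from $gw$ to $X_N$ is at least $E_N(gw)$.

Apply the Hahn–Banach and Riesz theorems in $C_0(\mathbb R)$. They give a real measure $\rho_N$ with $|\rho_N|(\mathbb R)\le1$ that annihilates $X_N$ and satisfies $\int gw\,d\rho_N\ge E_N(gw)$. In particular, $\hat\rho_N$ vanishes on $(-N,N)$. Hence, for every continuous $f$ with $f,\hat f\in L^1$,
$$\Big|\int f\,d\rho_N\Big|\le\frac1{2\pi}\int_{|u|\ge N}|\hat f(u)|\,du.\tag{14}$$

Set $\sigma_N=w\rho_N$. The first property follows from the bounds on $w$ and Lemma 8.

For the second property, apply (14) to $f(x)=e^{-i(\xi+iy)x}w(x)$. By (13), after decreasing $c$ in the last step,
$$|\hat\sigma_N(\xi+iy)|\le C\int_{|u|\ge N}\exp(-ce^{\gamma|u+\xi|})\,du\le C\exp(-ce^{\gamma(N-|\xi|)}).$$

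For the third property, take $f(x)=k(t-x)w(x)$. By (4) and (13), this function is holomorphic on $|y|\le Y$ and satisfies
$$|f(x+iy)|\le C\bar k(t)\,e^{-(\tilde y-1/2)|x|}.$$
A shift of contour gives $|\hat f(u)|\le C\bar k(t)e^{-Y|u|}$, and (14) completes the proof. ∎
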